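# When Can a Tableau Skip Time? Exact Satisfiability Checking of Non-Resonant Signal Temporal Logic Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Tableaux for discrete-time Signal Temporal Logic (STL) use jump rules to cope with long intervals, but the existing rules give no guarantee on how much time they skip. We show that for every *non-resonant* formula the cost of satisfiability checking is independent of the interval bounds, apart from arithmetic on their digits.

Non-resonance restricts only the operators that are evaluated repeatedly. First, their intervals must not be narrow relative to their offsets. Second, a deadline and a dwell time must differ by a large factor whenever both are far longer than a time step and far shorter than their scopes. A parameter $s$ quantifies these comparisons, and the factor is doubly exponential in $s$ and the number $n$ of formula nodes. Under these hypotheses, one quantifier-free Presburger condition on the bounds, computed from the shape of the formula, decides satisfiability **exactly**. The problem is therefore fixed-parameter tractable in $n$ and $s$.

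Neither hypothesis can be dropped. For a single fixed shape, satisfiability is NEXPTIME-complete without the first and PSPACE-hard without the second. For arbitrary formulas, a tolerance $\varepsilon$ on the bounds restores tractability in $n$ and $1/\varepsilon$.

## 1 Introduction

Signal Temporal Logic (STL) [18] is widely used to state timing requirements of cyber-physical systems. Whether such requirements contradict each other, and whether one follows from the rest, are satisfiability questions. The instances often combine shallow formulas with large numbers: the NASA-Boeing suite used by Zamponi et al. [26] has median temporal depth 1 and median horizon 100,000.

A tableau that advances one instant at a time pays for the whole horizon. Melani et al. [19] therefore introduced a JUMP rule, and Zamponi et al. [26] replaced it with a sound and complete one. The corrected rule is disabled whenever two possibly conflicting constraints overlap in time. This leaves two questions.

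**Possibility.** For which formulas can an exact procedure avoid paying for the length of the intervals?

**Limits.** What prevents this for the other formulas?

**Example.** A heartbeat $h$ toggles at every step. A message $p$ can be sent only while $h$ is high, is always due within $d$ steps, and cannot be sent during a blackout $[u,v]$:

$$
\varphi_h := h\wedge \mathsf G_{[0,T]}\big((h\leftrightarrow \mathsf X\neg h)\wedge(p\to h)\wedge \mathsf F_{[0,d]}\,p\big)\wedge \mathsf G_{[u,v]}\neg p .
$$

Every model changes at each of the first $T$ steps, and the rule of [26] is disabled at all of them. Yet for $1\le u\le v\le T-2$ the formula is satisfiable exactly when

$$
d\ \ge\ v-u+1+[u\text{ is even}]+[v\text{ is even}],
$$

where a bracket is 1 if its statement holds and 0 otherwise.

We prove that a closed form of this kind, made of linear inequalities and congruences, exists for a broad class of formulas. We classify each bound as a *deadline* or a *dwell time*, according to whether increasing it weakens or strengthens the formula. A repeated deadline and a repeated dwell time of comparable length can form a precise clock, and so can a repeated narrow interval. We call these situations *resonance*. Precise clocks can simulate long computations. Our main theorem says that time can be skipped whenever resonance is absent.

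In summary, our contributions are:

1. a computable Presburger condition that characterizes satisfiability on all non-resonant bounds of a given formula shape, and hence an exact fixed-parameter algorithm for non-resonant formulas, bounded or not (Theorem 4);
2. a theorem on automata with any number of one-sided timers: if the timer limits are suitably separated, reachability in an *exact* number of steps is Presburger-definable, uniformly in the limits (Theorem 3);
3. lower bounds for fixed shapes, showing that each kind of resonance alone makes the problem hard (Theorem 6); and
4. a fixed-parameter algorithm for arbitrary formulas, up to a relative tolerance on the bounds (Theorem 8).

The dependence on the parameters is large, and we make no claim about practical running times.

Section 2 reviews related work and Section 3 fixes notation. Section 4 develops the exact procedure, Section 5 treats resonant formulas, and Section 6 concludes. All proofs are in Appendix A.

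## 2 Related Work

**Tableau-based approaches.** The jump rules of [19, 26] are optimizations without a bound on the number of steps that remain. Yu et al. [25] give a tableau for continuous-time STL, in which the bounds are passed as clock constraints to a reachability analyzer. Furia and Spoletini [11] remove large distances from LTL formulas, for models of bounded variability. We make no assumption on models.

**Complexity.** Discrete-time metric temporal logic is EXPSPACE-complete [3]. Mission-time LTL (MLTL) is NEXPTIME-complete, and PSPACE-complete when all intervals start at 0 [16]. These results do not separate the cost of the formula's shape from that of its numbers. Our lower bounds adapt known encodings: computation tables with a punctual delay [3], counters as clock phases [4], and a fixed rule set with a numerical input [12]. That wide intervals need few clocks goes back to Alur et al. [2]; see also [22]. Lemma 1 is a variant in which every clock is one-sided.

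**Parametric logics and automata.** The two polarities of bounds, and pumping arguments for them, come from parametric LTL [1], L/U automata [14, 6] and parametric MITL [10]; see the survey [5]. These works decide, for instance, whether some or all valuations are feasible, and they describe solution sets when all parameters have one polarity. Bounded STL leaves that case immediately: in $\varphi_h$, the bounds $d,u$ have one polarity and $T,v$ have the other. Colcombet [8] studies a logic of qualitatively different magnitudes, whereas we need exact durations. Comon and Jurski [9] define reachability in timed automata arithmetically, but for fixed constants. With three parametric clocks, emptiness is undecidable [4].

To the best of our knowledge, neither Theorem 3 nor Theorem 4 was known. The proof of Theorem 3 extends to timers the view of long paths as short paths plus a repeated cycle, familiar from unary automata [7].

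## 3 Background

**Signal Temporal Logic.** A signal $w$ maps each $t\in\mathbb N$ to a vector of reals. Formulas are in negation normal form:

$$
\varphi ::= \ell\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf R_I\,\varphi .
$$

A literal $\ell$ is $\top$, $\bot$, a linear constraint with rational coefficients, or its negation. An operator is *timed* if $I=[a,b]$ with natural numbers $a\le b$, and *untimed* if $I=[0,\infty)$. A formula is *bounded* if all its temporal operators are timed. As in [26]:

- $\varphi_1\mathsf U_I\varphi_2$ holds at $t$ iff, for some $t'\in t+I$, $\varphi_2$ holds at $t'$ and $\varphi_1$ holds throughout $[t,t']$;
- $\varphi_1\mathsf R_I\varphi_2$ holds at $t$ iff, for all $t'\in t+I$, $\varphi_2$ holds at $t'$ or $\varphi_1$ holds somewhere in $[t,t']$.

The left argument of $\mathsf U$ and the right argument of $\mathsf R$ are *invariants*. The other arguments are *targets*. We write $\mathsf F_I\varphi=\top\mathsf U_I\varphi$, $\mathsf G_I\varphi=\bot\mathsf R_I\varphi$ and $\mathsf X=\mathsf F_{[1,1]}$. A formula is satisfiable if it holds at time 0 on some signal.

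**Skeletons.** A *bound* is an occurrence of an endpoint of a timed operator. The *skeleton* of a formula replaces each bound with its own variable. A valuation $\mathbf c$ turns a skeleton $\varphi$ back into a formula $\varphi(\mathbf c)$. We write $n$ for the number of nodes of the syntax tree, and $|\varphi(\mathbf c)|$ for the length with numbers in binary.

**Presburger arithmetic.** This is the first-order theory of $(\mathbb N,+,<)$. It has effective quantifier elimination once congruences modulo constants are allowed.

## 4 Skipping Time Exactly

### 4.1 Resonance

The bound $b$ of $\mathsf U_{[a,b]}$ and the bound $a$ of $\mathsf R_{[a,b]}$ are *deadlines*. The bound $a$ of $\mathsf U_{[a,b]}$ and the bound $b$ of $\mathsf R_{[a,b]}$ are *dwell times*.

A subformula occurrence $\psi$ is *repeated* if it lies in the invariant of some temporal operator. Let $\theta$ be the outermost such operator. The *span* $\operatorname{sp}(\psi)$ is the sum of the right endpoints of $\theta$ and of the temporal operators strictly between $\theta$ and $\psi$. It may be infinite. It bounds the length of the period during which $\psi$ is needed.

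Fix an integer $s\ge1$. A bound $\beta$ of a repeated operator $\psi$ is *active* if

$$
\beta>s\qquad\text{and}\qquad s\beta<\operatorname{sp}(\psi).
$$

A formula is **$(s,K)$-non-resonant** if:

- **(N1)** every repeated timed operator satisfies $b\le s(b-a+1)$;
- **(N2)** for every active deadline $\beta$ and active dwell time $\beta'$, either $\beta\ge K\beta'$ or $\beta'\ge K\beta$.

The intervals of non-repeated operators need not be wide or separated from anything. Active bounds of the same kind need not be separated from each other.

In $\varphi_h$ only $d$ can be active, so $\varphi_h$ is $(1,K)$-non-resonant for all $K$ and all $T,d,u,v$.

### 4.2 From Formulas to Timers

A *labelling* assigns a set $X_\psi\subseteq\mathbb N$ to each node $\psi$, subject to three conditions. The root's set contains 0. The literals labelled at each instant are jointly satisfiable. At every $t\in X_\psi$, the semantic clause of a compound node $\psi$ holds with its children's sets in place of their truth sets.

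Consider a timed operator with set $X$, whose left and right arguments have sets $X_1$ and $X_2$. We use the following terms for an interval $[t,t']$, whose *length* is $t'-t$.

| | relevant | short | long |
|---|---|---|---|
| $\mathsf U_{[a,b]}$ | $t\in X,\ t'\in X_2,\ [t,t']\subseteq X_1$ | length $\le b$ | length $\ge a$ |
| $\mathsf R_{[a,b]}$ | $t\in X,\ t'\notin X_2,\ [t,t']\cap X_1=\emptyset$ | length $\le a-1$ | length $\ge b+1$ |

The clause for until says that each $t\in X$ starts a relevant interval that is both short and long. The clause for release says that every relevant interval is short or long.

**Lemma 1.** *Suppose that $|X|\le1$ or $b\le s(b-a+1)$. Then there are a set $\mathcal S$ of short intervals and a set $\mathcal L$ of long intervals, all starting in $X$, such that:*

1. *for until, each $t\in X$ starts a relevant interval that lies in a member of $\mathcal S$ and contains a member of $\mathcal L$;*
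2. *for release, every relevant interval lies in a member of $\mathcal S$ or contains a member of $\mathcal L$;*
3. *each of $\mathcal S,\mathcal L$ is a union of $2s$ families of pairwise disjoint intervals, and has at most one member if $|X|\le1$.*

We record these intervals on Boolean tracks of an infinite word. A *mode* specifies which left endpoints are 0, and gives each other bound one of two representations:

- *timers*: $2s$ tracks for a deadline, or $4s$ tracks for a dwell time;
- *checkpoints*: a specified number, at most $4s(s+1)$, of intervals, each endpoint of which is marked on its own track.

A valuation *fits* a mode if its zero left endpoints are exactly the specified ones. It gives the *limit* $\lambda=b$ to the timers of a right endpoint $b$, and $\lambda=a-1$ to those of a left endpoint $a$. A word is *timely* for the valuation if:

- no deadline timer has more than $\lambda$ consecutive unmarked positions;
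- every dwell timer has at least $\lambda$ unmarked positions between consecutive marks;
- the checkpoint intervals of deadlines are short, and those of dwell times are long.

**Lemma 2.** *For each skeleton $\varphi$, each $s$ and each mode, one can construct a Büchi automaton with $2^{(ns)^{O(1)}}$ states whose accepted words mark each checkpoint track exactly once. These automata have the following properties.*

1. *If $\mathbf c$ fits a mode whose automaton accepts a word timely for $\mathbf c$, then $\varphi(\mathbf c)$ is satisfiable.*
2. *Let $\varphi(\mathbf c)$ be satisfiable and obey (N1). Let $B$ be a set of bounds, each of which either belongs to a non-repeated operator, or is a bound $\beta\ge1$ of an operator $\psi$ with $s\beta\ge\operatorname{sp}(\psi)$. Then $\mathbf c$ fits a mode whose automaton accepts a timely word and which, zero left endpoints aside, uses checkpoints exactly for $B$.*

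### 4.3 Jumps in Timer Systems

A *timer system* is a finite directed multigraph with a finite set of deadline and dwell timers. Each edge *resets* a set of timers. Given limits $\lambda_i\in\mathbb N$, a *configuration* consists of a state and counters $v_i\in\{0,\dots,\lambda_i\}$. An edge may change the counters from $v$ to $v'$ under these conditions:

| timer $i$ | not reset | reset |
|---|---|---|
| deadline | $v'_i\ge v_i+1$ | no condition |
| dwell | $v'_i\le v_i+1$ | $v_i=\lambda_i$ and $v'_i=0$ |

The inequalities only allow a counter to take a less favourable value. We write $x\Rightarrow^L y$ if there is a path of exactly $L$ steps between configurations $x$ and $y$, and $x\Rightarrow^*y$ if there is one of some length.

A *layering* is an ordered partition of the timers into sets, each of a single kind. The limits are *$K_0$-separated* if each is at least $K_0$ times the maximum of 1 and all limits in earlier layers.

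**Theorem 3.** *Consider a layered timer system with at most $q$ states and at most $k$ timers, where $q\ge2$ and $k\ge1$. Let $K_0(k,q)=5760\,k^3q^4$. One can compute an existential Presburger formula in $x,y,L$ and the limits that defines $x\Rightarrow^L y$ for all $K_0(k,q)$-separated limits.*

Although the number of configurations grows with the limits, we find at most $q$ *hubs*, each lying on closed walks of all large lengths divisible by a small period. Every long path can be rerouted through a hub, keeping its endpoints and its exact length.

Hubs let us remove the layers one at a time. For a dwell layer, all but boundedly many resets can be replaced by loops at hubs. For a deadline layer, long cyclic parts of a path can be replaced by walks that reset its timers far more often than required. Both replacements act as jump rules, and neither requires the signal to stay constant.

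### 4.4 Correctness

**Theorem 4 (Exact time skipping).** *There are computable functions $K(n,s)=2^{2^{O(ns)}}$ and $f(n,s)$ with the following property. From a skeleton $\varphi$ with $n$ nodes and an integer $s\ge1$, one can compute a quantifier-free Presburger formula $\Psi$ such that, for every valuation $\mathbf c$:*

1. *(Soundness) if $\Psi(\mathbf c)$ holds, then $\varphi(\mathbf c)$ is satisfiable;*
2. *(Completeness) if $\varphi(\mathbf c)$ is satisfiable and $(s,K(n,s))$-non-resonant, then $\Psi(\mathbf c)$ holds.*

*Satisfiability of $(s,K(n,s))$-non-resonant formulas is decidable in time $f(n,s)\cdot|\varphi(\mathbf c)|^{O(1)}$.*

Non-resonance is itself a Presburger condition. Hence one can also compute a nearest satisfiable non-resonant valuation in the $\ell_1$ distance, if there is one, under any linear side constraints. This repairs an inconsistent set of requirements optimally within the non-resonant range.

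In several natural classes the size of $K$ plays no role.

**Corollary 5.** *Satisfiability is decidable in time $f(n,s)\cdot|\varphi|^{O(1)}$ in each of the following classes. The conditions concern only repeated timed operators with $b>s$.*

1. *All of them have the form $\mathsf U_{[0,b]}$.*
2. *All of them have the form $\mathsf R_{[0,b]}$.*
3. *The formula is bounded, with right endpoints summing to $H$, and all of them have $b-a\ge H/s$ and either $a=0$ or $a\ge H/s$.*

The irrigation requirements of [26] obey (N1) and have no active bound for $s=40$, however long their outer intervals are made. The same holds for $s=12$ when all their bounds are multiplied by any positive integer. If the sampling rate and the mission length both grow without limit, they become resonant for every fixed $s$.

## 5 Resonant Formulas

### 5.1 Lower Bounds

In the next theorem the skeleton is fixed, and the input consists only of the bounds.

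**Theorem 6.**

1. *For all positive integers $\mu,\nu$ there is a bounded skeleton whose satisfiability problem is PSPACE-hard on the following valuations. They obey (N1) with $s=1$. Apart from bounds 0 and 1, their repeated operators use one deadline value $d$ and one dwell value $e$, with $\mu d=\nu e$.*
2. *There is a bounded skeleton whose satisfiability problem is NEXPTIME-complete on valuations with no active bound for $s=1$. For some $\gamma>0$, this problem is not in nondeterministic time $O(H^\gamma)$, where $H$ is the sum of the right endpoints.*

By part 1, no constant can replace $K(n,s)$ in Theorem 4 unless P = PSPACE. Part 2 limits every jump rule unconditionally. If a tableau calculus is sound and complete, and its accepted branches can be checked in polynomial time, then it needs branches of size $H^{\Omega(1)}$ on infinitely many satisfiable instances of one skeleton.

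**Corollary 7.** *Choose which of the four forms $\mathsf U_{[0,b]},\mathsf R_{[0,b]},\mathsf U_{[a,b]},\mathsf R_{[a,b]}$ may occur repeated with $b>1$, and leave all other operators unrestricted. Unless P = PSPACE, satisfiability of the resulting class is fixed-parameter tractable in $n$ exactly when the choice is contained in $\{\mathsf U_{[0,b]}\}$ or in $\{\mathsf R_{[0,b]}\}$.*

These are statements about classes. A particular resonant formula may still be easy.

### 5.2 Timing Tolerance

Let $\varphi^\varepsilon$ be obtained from a formula $\varphi$ by increasing each deadline $\beta$, and decreasing each dwell time $\beta$, by $\lfloor\varepsilon\beta\rfloor$. A release whose interval becomes empty is true. Then $\varphi$ implies $\varphi^\varepsilon$.

**Theorem 8.** *Let $1/\varepsilon\ge2$ be an integer. For every formula $\varphi$, one can establish in time $2^{(n/\varepsilon)^{O(1)}}\cdot|\varphi|^{O(1)}$ either that $\varphi$ is unsatisfiable or that $\varphi^\varepsilon$ is satisfiable.*

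The proof combines Lemma 2 with two standard ideas: measuring time by the ticks of a digital clock [13], and running an automaton on a compressed word [21].

## 6 Conclusions

For non-resonant STL formulas, the search over time can be replaced by one arithmetic test on the bounds. Each of the two kinds of resonance is enough to make a fixed skeleton hard, and any fixed relative tolerance removes that hardness.

It remains open whether a singly exponential $K$ suffices, and whether Theorem 4 has a continuous-time counterpart. On the practical side, the two replacements behind Theorem 3 are candidates for jump rules in an on-the-fly tableau.

## A Theorem Proofs

### Proof of Lemma 1

The case $X=\emptyset$ is trivial. If $|X|=1$, both constructions below give at most one member in each set. So we may assume $b\le s(b-a+1)$ when bounding overlaps.

**Until.** Put $t_1=\min X$. Given $t_j$, let $[t_j,t_j']$ be the longest relevant interval from $t_j$ with length in $[a,b]$. Let $u_j$ be the last element of $X$ in $[t_j,t'_j-a]$, and let $t_{j+1}$ be the next element of $X$, if any. The sets $\mathcal S=\{[t_j,t'_j]\}$ and $\mathcal L=\{[u_j,t'_j]\}$ satisfy item 1.

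We have $t_{j+1}>t'_j-a$, so $t'_{j+1}>t'_j$. If $t_{j+1}\le t'_j$, then $[t_j,t'_{j+1}]$ is relevant, and maximality gives $t'_{j+1}>t_j+b$. In that case

$$
t_{j+2}>t'_{j+1}-a\ge t_j+(b-a+1).
$$

Suppose $t_{j+2s}\le t'_j$. Then $t_{i+1}\le t'_i$ for $j\le i<j+2s$, and hence $t_{j+2s}>t_j+s(b-a+1)\ge t_j+b\ge t'_j$, a contradiction. So members whose indices agree modulo $2s$ are disjoint.

**Release.** Let $\mathcal S$ consist of the inclusion-maximal short relevant intervals, and $\mathcal L$ of the inclusion-minimal long relevant intervals. Item 2 holds. In either set, left and right endpoints are ordered in the same way.

Take members $[t,t']$ and $[u,u']$ of the same set with $t<u\le t'<u'$. Both $[t,u']$ and $[u,t']$ are relevant. In $\mathcal S$, maximality makes $[t,u']$ long, while $[u,u']$ is short. In $\mathcal L$, minimality makes $[u,t']$ short, while $[t,t']$ is long. In both cases

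$$
u-t>b-a+1\ge a/s\qquad\text{and}\qquad t'-u<a .
$$

The later members that meet $[t,t']$ all contain $t'$, so they overlap each other. Their left endpoints therefore lie in $(t'-a,t']$ and are more than $a/s$ apart. There are at most $s$ of them, so again members whose indices agree modulo $2s$ are disjoint. ∎

### Proof of Lemma 2

**Construction.** We say that $[t,t']$ is *certified short* by a deadline timer with no mark in $[t,t'-1]$, or by a deadline checkpoint interval containing $[t,t']$. It is *certified long* by a dwell timer with two marks in $[t,t']$, or by a dwell checkpoint interval contained in $[t,t']$.

The automaton also has a track for each set $X_\psi$. It checks that each checkpoint track is marked once. It checks the conditions on a labelling, except that the clause of each timed operator is replaced as follows, using that operator's own timers and checkpoints.

- *Until.* Each $t\in X$ starts a relevant interval that is certified short and, unless $a=0$, certified long.
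- *Release.* For each $t\in X$ one can choose at most one short certifier and at most one long certifier so that every relevant interval from $t$ is certified by one of them.

At each $t$, these are disjunctions of $s^{O(1)}$ first-order properties, drawn from a fixed finite list up to renaming of tracks. By Kamp's theorem [15], each property in the list is a fixed formula of LTL with past. The entire condition thus has size $(ns)^{O(1)}$ and translates to a Büchi automaton of exponential size [17]. We delete the letters whose literals are inconsistent. They are found by $2^{O(n)}$ linear programs.

**Item 1.** In a timely word, intervals certified short are short and intervals certified long are long. An accepted timely word therefore gives a labelling. Choose signal values that satisfy the labelled literals at each instant. By structural induction, each $\psi$ holds throughout $X_\psi$. This argument also applies when a release interval is empty.

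**Item 2.** Fix a model and build a labelling from the root down, starting with $\{0\}$. A conjunction passes each of its instants to both children, and a disjunction to one true child. For each of its instants, an until selects one witness and labels its arguments accordingly. A release at $t$ labels the first instant in $[t,t+\sup I]$ where its target holds, if any. It labels its invariant at the earlier instants of $t+I$, or throughout $t+I$ if there is no such instant.

Thus $|X_\psi|\le1$ if $\psi$ is not repeated. Otherwise $X_\psi$ lies in an interval of length $\operatorname{sp}(\psi)$. By (N1), Lemma 1 applies to every timed operator. We encode its sets as follows.

*Timers.* For each family in $\mathcal S$, mark position $j$ unless $[j,j+1]$ lies in a member. Split each family in $\mathcal L$ into its odd-numbered and even-numbered members, and mark their endpoints on two tracks. Two consecutive marks on such a track enclose a long interval. So all these tracks are timely, and they certify the members.

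*Checkpoints.* A non-repeated operator needs at most one interval per bound. Otherwise $\beta\ge1$ and $\operatorname{sp}(\psi)\le s\beta$, so $X$ is covered by $s+1$ cells of $\beta$ consecutive positions.

- If $\beta$ is a dwell time, at most one member of each family in $\mathcal L$ starts in each cell.
- If $\beta$ is a deadline, each cell is short. Of the members of one family in $\mathcal S$ that start in a cell, all but the last lie inside it. Replace those by the cell.

At most $4s(s+1)$ intervals remain.

The until condition follows from Lemma 1. For release, choose the certifiers of the longest short and the shortest long relevant interval from $t$, when these exist. ∎

### Proof of Theorem 3

Fix $q$ and $k$, and put

$$
C=24kq^2,\qquad C'=4q^2C,\qquad D=12kC',\qquad K_0=5kD=5760k^3q^4 .
$$

The *scale* $m$ of a system is the maximum of 1 and its limits. By induction on the number of layers, we prove the theorem together with the following property.

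For all $K_0$-separated limits there are at most $q$ configurations, called *hubs*, each with a period $1\le p(h)\le q$, such that:

- **(H1)** $h\Rightarrow^L h$ for every multiple $L\ge Cm$ of $p(h)$;
- **(H2)** if $x\Rightarrow^L y$ and $L\ge Cm$, then some path of length $L$ from $x$ to $y$ visits a hub.

We first derive two consequences.

**Claim A.** *Assume (H2). If $x\Rightarrow^L y$ and $1\le p\le q$, then $x\Rightarrow^{L'}y$ for some $L'<C'm$ with $L'\equiv L\pmod p$.*

If $L\ge C'm$, choose $q^2+1$ subpaths of length $Cm$ that share no position, and reroute each through a hub. Two visits have the same hub and the same time modulo $p$. Delete the part between them, and repeat.

**Claim B.** *Assume (H1) and (H2). Let $x\Rightarrow^L y\Rightarrow^*x$ with $L\ge Dm$. Let $S$ be a set of at most $k$ edges, each used by some closed walk through $x$. Then there are a hub $h$ and a path of length $L$ from $x$ to $y$ in which any $Dm$ consecutive steps visit $h$ and use every edge of $S$.*

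By (H2), the strongly connected component of $x$ in the configuration graph contains a hub $h$. Let $p=p(h)$. Precede the given path by $p$ copies of a closed walk from $x$ through $h$. Claim A then gives

$$
x\Rightarrow^{L_1}h\Rightarrow^{L_2}y,\qquad L_1,L_2<C'm,\qquad L_1+L_2\equiv L\pmod p .
$$

For each edge in $S$, take $p$ copies of a closed walk at $h$ that uses it. Apply Claim A before and after one occurrence of the edge. This gives a closed walk using the edge, whose length is a multiple of $p$ below $2C'm$. Concatenate these walks with a closed walk from (H1) of length in $[Cm,Cm+p)$. The result $\gamma$ has length $g\le3kC'm$, a positive multiple of $p$.

Write $L-L_1-L_2=jg+R$ with $j\ge0$ and $Cm\le R<Cm+g$. Then $p$ divides $R$. Go from $x$ to $h$, traverse $\gamma$ exactly $j$ times, follow a closed walk of length $R$ from (H1), and go to $y$. Fewer than $3C'm+g$ steps lie outside $\gamma^j$. Since $Dm\ge3C'm+3g$, any $Dm$ consecutive steps include $2g$ steps of $\gamma^j$, and hence a full copy of $\gamma$. This proves Claim B.

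**No layers.** Configurations are states. The hubs are the states on cycles, and $p(h)$ is the length of a shortest cycle through $h$. Properties (H1) and (H2) are immediate. The path lengths between two states form a unary regular language, which is effectively ultimately periodic.

For the inductive step, let $\mathcal A$ have last layer $\mathcal T$ and scale $M$. Delete the timers of $\mathcal T$ to obtain a system $\mathcal B$ of scale $m$. Then $K_0m\le\lambda_i\le M$ for $i\in\mathcal T$. We write configurations of $\mathcal A$ as $(x,v)$, where $x$ is a configuration of $\mathcal B$ and $v$ lists the counters of $\mathcal T$.

**A dwell layer.** Call an edge *loud* if it resets a timer of $\mathcal T$, and *quiet* otherwise. Apply the induction hypothesis to the system $\mathcal B_0$ formed by the quiet edges of $\mathcal B$. For $L\ge1$, a quiet path of length $L$ from $(x,v)$ to $(y,v')$ exists iff

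$$
x\Rightarrow^L y\text{ in }\mathcal B_0\qquad\text{and}\qquad v'_i\le v_i+L\text{ for all }i\in\mathcal T. \tag{1}
$$

Indeed, under these inequalities any such path of $\mathcal B_0$ lifts to $\mathcal A$. The inequalities also hold along every path of $\mathcal A$, quiet or not.

Among the paths with given endpoints and length, take one with the fewest loud edges. We show that it has fewer than $N=6kq^2$ of them.

Otherwise it has $2q^2+1$ successive groups of $k+1$ consecutive loud edges. In each group, two edges reset the same timer of $\mathcal T$, so at least $K_0m$ steps lie between them. Since $K_0\ge k(C+1)$, each group encloses a quiet stretch of length at least $Cm$. Reroute each such stretch through a hub of $\mathcal B_0$, using (H2) and (1).

Among the $q^2+1$ odd-numbered groups, two visit the same hub $h$ at times $t<t'$ with $t\equiv t'\pmod{p(h)}$. A whole group lies between these times, so $t'-t\ge Cm$. By (H1) and (1), the part between them can be replaced by a quiet path with the same length and endpoints. This removes loud edges, a contradiction.

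Reachability in $\mathcal A$ is thus a composition of fewer than $N$ single steps and at most $N$ instances of (1). This is an existential Presburger formula.

As hubs of $\mathcal A$ take the configurations $(h,(\lambda_i)_{i\in\mathcal T})$, where $h$ is a hub of $\mathcal B_0$, with the same periods. Property (H1) follows from (1). For (H2), let $L\ge CM=4NM$. A path with fewer than $N$ loud edges has a quiet stretch of length at least $3M$. Keep the first and last $M$ edges of that stretch, and reroute the middle through a hub of $\mathcal B_0$. Keep the counters of $\mathcal T$ as large as possible until the last step of the stretch. They have then reached their limits at the hub, as required.

**A deadline layer.** Apply the induction hypothesis to $\mathcal B$. We define two moves from $(x,v)$ to $(y,v')$ of duration $L$. Both require $x\Rightarrow^L y$ in $\mathcal B$.

A *plain move* requires $L\ge1$ and $v'_i\ge v_i+L$ for all $i\in\mathcal T$.

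A *leap* requires $L\ge Dm$ and $y\Rightarrow^*x$ in $\mathcal B$. It also requires, for each $i\in\mathcal T$, one of the following:

- (a) $v'_i\ge v_i+L$;
- (b) some closed walk of $\mathcal B$ through $x$ uses an edge resetting $i$, and moreover $v_i+Dm\le\lambda_i$ and $v'_i\ge Dm$.

Both moves are existentially definable, and both are realized by paths of $\mathcal A$. A deadline counter may increase on any edge, which handles plain moves and case (a). For a leap, use the path of Claim B, which resets each timer in case (b) within any $Dm$ steps.

It remains to decompose paths into boundedly many moves and single steps.

*Brief paths.* Call a path *brief* if its length is at most $K_0m$. In a brief path, single out the first and last reset of each timer of $\mathcal T$. Between these two resets, let its counter start at 0 and increase by one at every step. It stays at most $K_0m\le\lambda_i$. The path is now a composition of at most $2k$ single steps and $2k+1$ plain moves.

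*Cyclic paths.* Call a path *cyclic* if its projection to $\mathcal B$ stays in one strongly connected component of configurations. We show that a cyclic path is brief, or can be replaced by a brief path, a leap and a brief path.

Let it run from $(x,v)$ to $(y,v')$ in $L$ steps, with projection $x_0,\dots,x_L$. Put $W=kDm+1$. If $L<2W+Dm$, the path is brief, so assume otherwise. Note that $W+Dm\le\lambda_i$ for $i\in\mathcal T$.

Let $\underline v_i(t)$ be the least counter value along these edges. It starts at $v_i$, is 0 after a reset, and otherwise increases by one. Let $\overline v_i(t)$ be the greatest value compatible with the rest of the path. Thus $\overline v_i(L)=v'_i$, and $\overline v_i(t)$ equals $\lambda_i$ if the edge leaving time $t$ resets $i$, and $\overline v_i(t+1)-1$ otherwise. The actual counter lies between these two values.

For each $i$, at most $Dm$ times $t\in[1,W]$ have $\underline v_i(t)>\lambda_i-Dm$. Indeed, before the first reset the values are distinct and at most $\lambda_i$, and afterwards they are at most $W$. Hence some $t\in[1,W]$ satisfies $\underline v_i(t)+Dm\le\lambda_i$ for all $i$.

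Likewise, at most $Dm$ times $t'\in[L-W,L-1]$ have $\overline v_i(t')<Dm$. After the last reset the values are distinct and nonnegative, and before it they are at least $\lambda_i-W$. Hence some $t'$ in this range satisfies $\overline v_i(t')\ge Dm$ for all $i$.

Use the counters $\underline v$ up to time $t$ and $\overline v$ from time $t'$ on. This gives two brief paths. Between them, the passage from $(x_t,\underline v(t))$ to $(x_{t'},\overline v(t'))$ is a leap of duration $t'-t\ge Dm$. Case (b) holds for the timers reset between $t$ and $t'$, and case (a) holds for the others.

*Arbitrary paths.* Cut the path into blocks of length $Cm$ and a shorter remainder. By (H2), we can assign to each block a hub of $\mathcal B$ that is reachable from the block's start and reaches its end, in $\mathcal B$. The path itself is not changed.

Take the first block, and the last block with the same hub. The part strictly between them, if any, is cyclic. Continue in the same way after the latter block. There are at most $q$ rounds, so the path consists of at most $q$ cyclic paths and $2q+1$ brief ones. It can therefore be replaced, with the same endpoints and length, by

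$$
\text{at most } q\text{ leaps and at most }4q+1\text{ brief paths.} \tag{2}
$$

This proves definability.

*Hubs.* Take those hubs $h$ of $\mathcal B$ for which every timer of $\mathcal T$ is reset on some closed walk through $h$. Extend each by setting all counters of $\mathcal T$ to $Dm$, and keep its period. For a multiple $L\ge CM$ of the period, there is a leap of duration $L$ from this configuration to itself, since $2Dm\le\lambda_i$. This gives (H1).

For (H2), let $L\ge CM$. The brief paths in (2) have total length at most $(4q+1)M$, and $C\ge7q+1$. So some leap has duration at least $3M$. Case (a) is impossible for this leap, so every timer of $\mathcal T$ is in case (b). By Claim B, some path of $\mathcal B$ with its endpoints and duration visits a hub $h$ of the same component at a time in $[Dm,2Dm]$. Split the leap there, with all counters of $\mathcal T$ equal to $Dm$. Both parts are leaps, and they meet at a hub of $\mathcal A$. ∎

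### Proof of Theorem 4

Let $k=6ns$, which bounds the number of timers. Let $q_0=2^{(ns)^{O(1)}}$ bound the number of states in Lemma 2, with $q_0\ge\max(2,s)$. Define

$$
q_{j+1}=q_j\,K_0(k,q_j),\qquad K(n,s)=2K_0(k,q_k).
$$

Since $q_{j+1}=5760k^3q_j^5$, we have $K(n,s)=2^{2^{O(ns)}}$.

Regard the automaton of a mode as a timer system whose transitions reset the timers marked in their letters. Start deadline counters at 0 and dwell counters at their limits. A run then admits counter values exactly when its timer tracks are timely.

A *case* consists of:

- a mode;
- a list of $j\le k$ *absorbed* timers with explicit limits, the $i$-th limit being below $K_0(k,q_{i-1})$;
- a layering of the other timers.

There are finitely many cases. Storing the absorbed counters in the state gives a timer system with at most $q_j$ states. A case *applies* to $\mathbf c$ if $\mathbf c$ fits the mode, gives the absorbed timers the listed limits, and makes the other limits $K_0(k,q_j)$-separated. This is a Presburger condition.

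When a case applies, Theorem 3 lets us express that a timely word is accepted. Guess the positions carrying checkpoint marks and the steps taken there, covering all checkpoint tracks. Require the checkpoint intervals to be short or long as appropriate. Connect an initial configuration and these steps, in order, by paths of the exact lengths that the positions dictate. Finally, require a path to an accepting configuration that lies on a nonempty closed walk.

For fixed limits the configuration graph is finite, so the last requirement captures Büchi acceptance. The connecting paths contain no further checkpoint marks, because an accepted word marks each checkpoint track only once.

Let $\Psi$ say that some case applies and this formula holds for it, with quantifiers eliminated. Soundness is Lemma 2(1).

For completeness, let $\varphi(\mathbf c)$ be satisfiable and non-resonant. Apply Lemma 2(2), taking for $B$ the bounds of non-repeated operators and the inactive bounds greater than $s$. Every timer then belongs to a bound that is at most $s$ or active.

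Start with $j=0$. While some remaining timer has limit below $K_0(k,q_j)$, absorb it and increase $j$. At the end, each remaining limit is at least $K_0(k,q_j)>s$, so it comes from an active bound $\beta$ and lies in $[\beta/2,\beta]$. By (N2), remaining limits of opposite kinds differ by a factor of at least $K(n,s)/2\ge K_0(k,q_j)$. Sort the remaining timers by limit, and group maximal runs of one kind. This layering is separated, so the resulting case applies and $\Psi(\mathbf c)$ holds.

The construction of $\Psi$ does not read the bounds, and it reads the predicates only in the linear programs of Lemma 2. Evaluating $\Psi$ takes a number of additions, comparisons and congruence tests bounded in terms of $n$ and $s$. This gives the running time. ∎

### Proof of Corollary 5

An operator with $b\le s$ obeys (N1) and has no active bound. In classes 1 and 2, the other repeated timed operators have $a=0$ and so obey (N1). All their active bounds are of one kind. In class 3 they satisfy $b\le H\le s(b-a)$, and none of their bounds is active, since all spans are at most $H$. So (N2) holds vacuously, and Theorem 4 applies. ∎

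### Proof of Theorem 6

We use Boolean signals. For a nonempty binary word $z$, let $x\ge2$ be the number with binary expansion $1z$.

**Part 1.** Fix a PSPACE-complete language decidable in linear space. The usual encoding of a tape by numbers [20] gives a deterministic counter machine and a constant $g$ with the following behaviour. Started with $x$ in counter 1 and zero in the others, the machine decides membership of $z$ within $x^g$ steps, and then idles in its accepting or rejecting state. Each transition increments a counter, decrements a positive counter, tests a counter for zero, or idles.

Put $y=\mu\nu(x+x^g)$, $N=y+3$ and $T=Nx^g$. For $j\in\{-1,0,1\}$ define

$$
\mathrm{Gap}_j(p)=\bigwedge_{i=1}^{1+j}\mathsf X^i\neg p\ \wedge\ \mathsf X^{2+j}\big(\mathsf G_{[0,y]}\neg p\wedge\mathsf F_{[0,y]}\mathsf Xp\big).
$$

This says that the next occurrence of $p$ is exactly $N+j$ steps later.

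We use a proposition $p_0$, a proposition $p_i$ for each counter $i\ge1$, and a proposition $\delta$ for each transition. Under $\mathsf G_{[0,T]}$ we require the following.

- Exactly one transition $\delta$ holds. It persists to the next instant unless $\mathsf Xp_0$ holds, in which case the next transition starts in the state where $\delta$ ends.
- $p_0\to\mathrm{Gap}_0(p_0)$.
- $p_i\wedge\delta\to\mathrm{Gap}_j(p_i)$, where $j$ is the effect of $\delta$ on counter $i$.
- $p_0\wedge\delta\to p_i$ if $\delta$ tests counter $i$ for zero, and $p_0\wedge\delta\to\neg p_i$ if $\delta$ decrements it.

At time 0 we require a transition from the initial state, every $p_i$ with $i\ne1$, and $\mathsf G_{[0,x-1]}\neg p_1\wedge\mathsf F_{[x,x]}p_1$. Using $\mathsf F_{[T,T]}$, we require a transition from the accepting state at time $T$.

Counter values stay below $N$. By induction on $r<x^g$, the round $[rN,(r+1)N)$ carries the machine's transition number $r+1$. In that round, each $p_i$ with $i\ge1$ holds exactly at the offset given by counter $i$ after $r$ steps. Hence a model exists only if the machine accepts. Conversely, an accepting computation gives a model.

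Finally, write $\mathsf F_{[0,y]}$ as $\mu$ nested operators $\mathsf F_{[0,d]}$ with $d=y/\mu$, and $\mathsf G_{[0,y]}$ as $\nu$ nested operators $\mathsf G_{[0,e]}$ with $e=y/\nu$. These occur only positively, and negation commutes with $\mathsf X$. The skeleton is independent of $z$, the valuation has the stated form, and it is computable in polynomial time.

**Part 2.** By padding and the nondeterministic time hierarchy theorem [23], some NEXPTIME-hard language lies in $\mathrm{NTIME}(2^{O(|z|)})\setminus\mathrm{NTIME}(2^{|z|})$. Fix a one-tape nondeterministic machine that accepts $1^x$ exactly when $z$ is in this language. Its computations fit in a $W\times W$ table, where $W=x^g$ for a constant $g$ and each row is enclosed in end markers. As in the Cook–Levin theorem, a table with the correct first row is a computation iff all its $2\times3$ windows belong to a fixed legal set [24].

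Put $T=W^2$, and place cell $(i,j)$ at time $iW+j$. For each table symbol $u$, use propositions $u$ and $u'$. We require the following.

- Under $\mathsf G_{[0,T]}$, exactly one unprimed symbol holds, and $u\leftrightarrow\mathsf F_{[T,T]}u'$ for every $u$.
- Under $\mathsf G_{[0,T-W-3]}$, the symbols at offsets $0,1,2$ and the primed symbols at offsets $T+W,\,T+W+1,\,T+W+2$ form a legal window, unless a right end marker occurs at offset 0 or 1. The primed symbols are read using $\mathsf F_{[T+W,T+W]}$ and $\mathsf X$.
- The first row is the initial configuration, which takes a fixed number of non-repeated $\mathsf G$ operators. An accepting symbol occurs in $[0,T-1]$.

The primed symbol at time $t+T+W$ is the symbol at time $t+W$. So the formula is satisfiable iff the machine accepts. Negation commutes with $\mathsf F_{[a,a]}$, and every bound of a repeated operator is 1 or at least its span. Thus no bound is active for $s=1$.

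This proves hardness. Membership in NEXPTIME follows by guessing a Boolean signal up to the horizon. Since $H=2^{O(|z|)}$, nondeterministic time $O(H^\gamma)$ for small enough $\gamma$ would place the language in $\mathrm{NTIME}(2^{|z|})$, a contradiction. ∎

### Proof of Corollary 7

The tractable cases follow from Corollary 5 with $s=1$. A class allowing both $\mathsf U_{[0,b]}$ and $\mathsf R_{[0,b]}$ contains the formulas built for Theorem 6(1). A class allowing either general form contains those built for Theorem 6(2), up to the equivalence $\mathsf F_{[a,a]}\equiv\mathsf G_{[a,a]}$. In both cases $n$ is constant, so fixed-parameter tractability would give P = PSPACE. ∎

### Proof of Theorem 8

Let $s=3/\varepsilon$. Form $\varphi'$ by increasing the right endpoint $b$ of each timed until by $\lfloor\varepsilon b/2\rfloor$, and replacing each timed release with $b>s(b-a+1)$ by $\top$. Such a release has $\lfloor\varepsilon b\rfloor\ge b-a+1$, so it is also trivial in $\varphi^\varepsilon$. The formula $\varphi'$ obeys (N1) and is implied by $\varphi$. Take the automaton of Lemma 2 for the mode that fits $\varphi'$ and uses only timers.

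Consider a timer with limit $\lambda$ that comes from a bound $\beta$ of $\varphi$. Let $g$ be the largest power of two with $2(g-1)\le\varepsilon\beta/2$. Then $g>\varepsilon\beta/8$ and $\lambda\le3\beta/2$, so $\lambda/g\le12/\varepsilon$. Call position $t$ a *tick* of this timer if $g$ divides $t+1$. Replace timeliness by the following coarse conditions.

- For a deadline timer, consecutive unmarked positions include at most $\lceil\lambda/g\rceil$ ticks.
- For a dwell timer, at least $\lfloor\lambda/g\rfloor$ ticks lie strictly between consecutive marks.

Timely words obey these conditions. So if no accepted word obeys them, $\varphi$ is unsatisfiable by Lemma 2(2) with $B=\emptyset$.

Conversely, a word that obeys them is timely once each bound is weakened by a further $2(g-1)\le\lfloor\varepsilon\beta/2\rfloor$. The weakened valuation still fits the mode, and the total weakening of $\beta$ is at most $\lfloor\varepsilon\beta\rfloor$. So if some accepted word obeys them, $\varphi^\varepsilon$ is satisfiable by Lemma 2(1).

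It remains to decide which case holds. Store the tick counts in the state, which leaves $2^{(n/\varepsilon)^{O(1)}}$ states. Let $2^J$ be the largest $g$, with $J=0$ if there are no timers, so that $J=O(|\varphi|)$. The transitions available at time $t$ depend only on the largest $j\le J$ such that $2^j$ divides $t+1$. These exponents form the sequence $(Z_J\,J)^\omega$, where $Z_0$ is empty and $Z_{j+1}=Z_j\,j\,Z_j$.

For a finite exponent sequence and each pair of states, record whether there is a path between them, and whether there is one through an accepting state. These records compose under concatenation. So $O(J+1)$ compositions give the record of $Z_J\,J$, and Büchi acceptance reduces to finding a reachable accepting cycle in the resulting graph. ∎
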